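# Keeping Momentum: Global Convergence in Non-convex Stochastic Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum and data subsampling are widely believed to lead optimisers out of poor local minima. We prove that together they give global convergence, without injected noise. We consider smooth finite sums whose subsampling noise vanishes only at exact fits, confined by a generic penalty that is zero on an arbitrarily large ball. The number of spurious minima is unrestricted, and the noise may have rank one in any dimension. Suppose that an exact fit exists and that a Polyak–Łojasiewicz inequality holds at very small and very large values of the objective. Then stochastic gradient descent with step size $\eta$ and momentum $\beta$ converges to a global minimiser, almost surely and from every initial state, whenever $C_1\eta\le 1-\beta\le C_2\sqrt\eta$. The order $\sqrt\eta$ is sharp. The result applies to smooth neural networks of any depth and width, for almost all labels that they can fit. We prove the same convergence for the stochastic gradient-momentum process of Jin, Latz, Liu and Scagliotti. Losing momentum slowly succeeds with high probability, but in general not almost surely, whereas gaining momentum logarithmically succeeds almost surely. The main tool is a controllability theorem for a frictionless particle that switches between the summands.

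**Keywords:** stochastic optimisation, momentum, global convergence, piecewise-deterministic Markov processes, controllability

## 1 Introduction

Many machine learning models are fitted by stochastic gradient descent (SGD) with momentum, and the objectives are usually non-convex. A common explanation for the success of the method is that inertia and sampling noise carry the iterates out of poor local minima. Theory offers little support for this. Existing global results typically exclude such minima, or they assume a noise that is much richer than sampling noise.

This article shows that inertia and sampling noise are enough. We first describe the dynamics and an example, then discuss earlier work, and finally state our assumptions and results.

### 1.1 Finite sums and continuous dynamics

Let $X=\mathbb R^K$, $N\ge2$ and $I=\{1,\dots,N\}$. The task is to minimise $\bar\Phi=\frac1N\sum_{i\in I}\Phi_i$ on $X$. *SGD with momentum* is the recursion

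$$q_{n+1}=q_n+\beta(q_n-q_{n-1})-\eta\nabla\Phi_{i_n}(q_n),\tag{1}$$

where $\eta>0$, $0\le\beta<1$, and the $i_n$ are independent and uniform on $I$.

Building on Latz (2021), Jin et al. (2025) model (1) by a damped particle whose potential is exchanged at random times. For strongly convex $\Phi_i$, they prove convergence to the minimiser when mass and learning rate decrease to zero. Their motivation, however, is non-convex. They suggest that a heavy particle should escape local minimisers, and that a light one should then converge quickly. They leave the non-convex analysis open.

### 1.2 Momentum and subsampling

A small example shows why both ingredients matter. Let $K=1$, $N=2$, and take the summands

$$\ell_1(q)=1-\cos q,\qquad \ell_2(q)=1-\cos q+q^2/20.\tag{2}$$

Their mean has its global minimiser at $0$ and a strict local minimiser in $(-2\pi,-3\pi/2)$.

Without subsampling, a damped particle cannot gain energy. If it starts at rest near the local minimiser, it stays nearby, whatever its mass. Without momentum, subsampling does not help either. Both derivatives are positive at $-3\pi/2$, so SGD with small steps never crosses this point from the left.

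A heavy particle, on the other hand, can be pushed in time with its oscillation, like a swing. Random switching eventually produces such a sequence of pushes. At the global minimiser the two gradients agree, so the pushes stop and the particle can come to rest.

In high dimension this picture is far from a proof. There may be only one direction in which to push, and the particle must reach a particular well with almost no kinetic energy.

### 1.3 Global convergence in stochastic optimisation

For general non-convex objectives, stochastic momentum methods are known to approach critical points or local minimisers (Gadat et al., 2018). Gess and Kassing (2023) obtain exponential convergence on the event that the iterates remain in a region where a Polyak–Łojasiewicz (PL) inequality holds. Global guarantees for neural networks usually require large width and a suitable initialisation (Du et al., 2019; Wu et al., 2022). For small learning rates and moderate momentum, Wang et al. (2024) show that momentum has little effect.

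Results that allow spurious minima rely on strong assumptions about the noise. Langevin methods add Gaussian noise (Raginsky et al., 2017; Gao et al., 2022). The hitting time estimates of Azizian et al. (2025) assume a positive definite covariance, and they assume that transitions between all critical components have finite cost. Galatolo and Chrétien (2026) assume that the noise has a density.

The closest result is due to Wojtowytsch (2023). He proves almost sure convergence of SGD to a global minimiser, with conditions on the objective at small and at large values. We follow his scheme of return to a bounded region, transition to a low sublevel set, and capture. For the transition he assumes unbounded noise, which can jump to the low sublevel set in a single step.

Subsampling noise takes only $N$ values, and its rank is at most $N-1$. For such noise, SGD can have absorbing sets that miss every global minimiser (Shirokoff and Zaleski, 2024), as in (2). We show that momentum makes the transitions possible. To our knowledge, this gives the first global convergence theorem for (1), with subsampling noise only, on general landscapes with spurious minima.

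### 1.4 The stochastic gradient-momentum process

We use the model of Jin et al. (2025), with the friction normalised to one by a change of time.

**Definition 1 (SGMP).** Let $\nu>0$ be the *learning rate*. The index $i(t)$ is redrawn uniformly from $I$ at the points of a Poisson process of rate $1/\nu$. For a positive, continuously differentiable *mass* $m(t)$, the *stochastic gradient-momentum process* solves

$$\dot q_t=p_t,\qquad m(t)\,\dot p_t=-\nabla\Phi_{i(t)}(q_t)-p_t,\tag{3}$$

with arbitrary $q_0,p_0\in X$. Its energy is $E_t=\bar\Phi(q_t)+\frac12m(t)|p_t|^2$. We write $(\mathcal F_t)$ for the augmented filtration of the sampling procedure.

Our potentials are $\Phi_i=\ell_i+R_c$, where the $\ell_i$ are the given losses and $R_c$ confines the particle.

**Definition 2 (Penalty).** Fix any radius $\varrho>0$ and put $\omega_j=(1,j,\dots,j^{K-1})$. For a vector of coefficients $c=(c_{jk})$, let

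$$R_c(q)=\tfrac12(|q|-\varrho)_+^2\,\big(1+G_c(q)\big),\qquad G_c(q)=e^{-|q|^2}\sum_{j=1}^{3K-2}\sum_{k=0}^{4K+2}c_{jk}(\omega_j\cdot q)^k.$$

We call $c$ *admissible* if $|G_c|\le\frac12$ and $|q||\nabla G_c|\le\frac12$ on $X$.

All sufficiently small $c$ are admissible. The penalty is then non-negative and coercive, and its gradient is Lipschitz. It vanishes on the ball $\{|q|\le\varrho\}$. Outside the ball it is smooth, with positive radial derivative. The purpose of $c$ is to break symmetries; see Remark 20.

We write $\bar\ell=\frac1N\sum_i\ell_i$ and $D_i=\ell_i-\bar\ell=\Phi_i-\bar\Phi$. The set $Z=\{\bar\Phi=0\}$ is compact and may be empty.

**Assumption 1 (Smoothness and growth).** The $\ell_i$ are non-negative and $\mathcal C^\infty$, and the $\nabla\Phi_i$ are $L$-Lipschitz. There are $\mu,b>0$ such that

$$|\nabla\bar\Phi(q)|^2\ge2\mu\bar\Phi(q)\tag{4}$$

whenever $\bar\Phi(q)\ge b$.

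**Assumption 2 (Noise).** If $\nabla\ell_1(q)=\dots=\nabla\ell_N(q)$, then $\bar\ell(q)=0$. At each zero of $\bar\ell$, some derivative of $\bar\ell$ of some order is non-zero.

**Assumption 3 (Interpolation).** The set $Z$ is non-empty, and there is $a\in(0,b)$ such that (4) also holds whenever $\bar\Phi(q)\le a$.

No convexity or gradient inequality is imposed between the levels $a$ and $b$. Some condition like Assumption 2 is necessary, because a common critical point of all $\Phi_i$ is a fixed point of (1). We verify all three assumptions for neural networks in Section 6.

Non-negativity and smoothness give the standard bounds

$$|\nabla\Phi_i|^2\le2L\Phi_i,\qquad|\nabla\bar\Phi|^2\le2L\bar\Phi,\qquad \mu\le L.\tag{5}$$

### 1.5 Contributions and main results

The following statements hold under Assumptions 1–3, for Lebesgue-almost every admissible $c$ and every initial state.

- A heavy particle finds a global minimiser, at a learning rate that does not depend on its mass.

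  **Theorem 14 (informal).** *There is $m_*$ such that, for all constant $m\ge m_*$ and all $\nu\le\mu/(16NL^2)$, the position $q_t$ converges almost surely to a point of $Z$.*

- The strategy of Jin et al. (2025) works with high probability. The opposite strategy works almost surely and requires no knowledge of $m_*$.

  **Theorems 15 and 16 (informal).** *If $m(t)=m_0e^{-\lambda t}$ with $m_0\ge m_*$, then $\bar\Phi(q_t)=O(e^{-\mu t/10})$, except with a probability that is exponentially small in $1/\lambda$. If $m(t)=\log(e+t)$, then $q_t$ converges almost surely to a point of $Z$.*

- The algorithm itself converges globally, with constant hyperparameters.

  **Theorem 17 (informal).** *The iterates of (1) converge almost surely, at an asymptotically linear rate, to a point of $Z$ whenever*
  $$\frac{10L^2}{\mu}\,\eta\ \le\ 1-\beta\ \le\ \sqrt{\eta/m_*}.\tag{6}$$

Corollary 19 applies these theorems to neural networks without any condition on their width. Proposition 21 shows that the conclusion of Theorem 17 can fail as soon as $1-\beta\ge2\sqrt{L\eta}$, and that losing momentum can fail with positive probability. Without Assumption 3, the best iterate still comes arbitrarily close to the global minimum when the mass is large enough.

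These results are about convergence rather than efficiency. The threshold $m_*$ comes from a compactness argument, and our bound on the waiting time in (1) is $\exp(C/\sqrt\eta)$.

Section 2 treats the frictionless system. Sections 3 and 4 treat constant and time-dependent masses, and Section 5 treats the recursion (1). Section 6 contains the examples, and Section 7 concludes. Three auxiliary results are proved in the appendices.

## 2 Switching without friction

On the time scale $\sqrt m$, the friction in (3) has size $1/\sqrt m$. We therefore begin with the frictionless system, and we regard the index as a control.

For a probability vector $u$ on $I$, put $\Phi_u=\sum_iu_i\Phi_i$. Let $\phi^u_t$ be the flow on $X^2$ of

$$F_u(q,p)=(p,-\nabla\Phi_u(q)).$$

We write $F_i$ and $\phi_t^i$ when $u$ is concentrated at $i$, and $\bar\phi_t$ when $u$ is uniform. Each $\phi^u_t$ is a homeomorphism and conserves $\Phi_u(q)+|p|^2/2$, which has compact sublevel sets. It also preserves Lebesgue measure, by Liouville's theorem applied to mollifications of $\Phi_u$.

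A *control map* is a finite composition of maps $\phi^u_t$ with $t\ge0$. We say that $z$ *reaches* $z'$, and write $z\to z'$, if a control map sends $z$ to $z'$. With $\iota(q,p)=(q,-p)$, time reversal shows that $z\to z'$ implies $\iota z'\to\iota z$. Finally, put

$$H(q,p)=\bar\Phi(q)+|p|^2/2,\qquad \mathcal M=\{H>0\}=X^2\setminus(Z\times\{0\}).$$

Our goal is to show that every point of $\mathcal M$ reaches every other one. It is classical that recurrence and a rank condition imply controllability (Lobry, 1974; Bonnard, 1981); see Hairer (2005) and Mandorino (2013) for conservative systems. We cannot assume a rank condition, since the losses are given and may be highly symmetric. Instead, we show that switching can always drive the particle out of the ball, and that the penalty provides the rank condition there.

### 2.1 Generic penalties

An *exterior arc* is a solution of $\ddot q=-\nabla\bar\Phi(q)$, on an interval of positive length, along which $|q|>\varrho$ and $\dot q\ne0$. A *Jacobi field* along it is a solution of $\ddot J=-\nabla^2\bar\Phi(q)J$.

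**Definition 3.** Let $\mathcal X$ be the countable family consisting of $D_1,\dots,D_N$, $\bar\ell$, and the partial derivatives of $\bar\ell$ of all orders. An admissible $c$ is *regular* if, for every $\chi\in\mathcal X$, every exterior arc and every Jacobi field along it,

$$\nabla\chi(q)\cdot J\equiv0\quad\Longrightarrow\quad|\nabla\chi(q)|\,|J|\equiv0.\tag{7}$$

**Lemma 4.** *For any smooth losses, almost every admissible $c$ is regular.*

The proof is in Appendix A. **In the rest of Sections 2–5, Assumptions 1 and 2 hold and $c$ is regular.**

### 2.2 Controllability

The first lemma makes the analogy of the swing precise.

**Lemma 5.** *Every $z\in\mathcal M$ reaches a point $(q,p)$ with $|q|>\varrho$ and $p\ne0$.*

*Proof.* Along $\phi^i$ we have $\dot H=-p\cdot\nabla D_i$ and $\ddot H=-p^\top\nabla^2D_i\,p+\nabla D_i\cdot\nabla\Phi_i$. Since $\sum_iD_i=0$, it follows that

$$\sum_{i\in I}H\big(\phi^i_t(q,p)\big)=NH(q,p)+\frac{t^2}2\sum_{i\in I}|\nabla D_i(q)|^2+o(t^2)\qquad(t\downarrow0).\tag{8}$$

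Let $A$ be the closure of the set of points that $z$ reaches. Every control map sends $A$ into itself. Suppose that $|q|\le\varrho$ on $A$. Following $\bar\phi$ for one unit of time gives $|p|\le2\varrho+\frac12\max_{|q|\le\varrho}|\nabla\bar\Phi|$ on $A$. Hence $A$ is compact.

Let $A^*$ be the set of maximisers of $H$ on $A$. By (8), all $\nabla D_i(q)$ vanish on $A^*$. Assumption 2 and $|q|\le\varrho$ then give $q\in Z$, so $\nabla\bar\Phi(q)=0$. Moreover, $p\neq0$ on $A^*$, because $\max_AH\ge H(z)>0$.

The flow $\bar\phi$ conserves $H$, so it maps $A^*$ into itself. Its trajectories in $A^*$ are therefore straight lines of non-zero speed. This contradicts compactness.

Thus $z$ reaches some $(q,p)$ with $|q|>\varrho$. If all $\nabla\Phi_i(q)$ vanished, Assumption 2 would give $\bar\ell(q)=0$. Then $\nabla\ell_i(q)=0$, and so $\nabla R_c(q)=0$, which is false. Hence, if $p=0$, a short run of a suitable $\phi^i$ makes the velocity non-zero. ∎

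Next we use the penalty to steer in all directions.

**Lemma 6.** *For every $z\in\mathcal M$ there are an open neighbourhood $O$ of $z$ and a non-empty open set $O'$ such that every point of $O$ reaches every point of $O'$.*

*Proof.* Control maps are continuous, so we may replace $z$ by any point that it reaches. By Lemma 5, we may assume that $z$ is the initial state of an exterior arc.

Suppose that all $\nabla D_i$ vanish along this arc. Then so does $\bar\ell$, by Assumption 2. The velocity $\dot q$ is a Jacobi field without zeros. By (7), if $\chi\in\mathcal X$ vanishes along the arc, then so does $\nabla\chi$. Inductively, all derivatives of $\bar\ell$ vanish along the arc, which contradicts Assumption 2.

After moving $z$ along the arc and shortening it, we may thus assume that $\nabla D_i(q(t))\ne0$ on $[0,T]$ for some $i$.

For a step function $w$ with $|w|\le1/N$, the potential $\bar\Phi+w(t)D_i$ is a convex combination of the $\Phi_j$. The derivative of the endpoint with respect to $w$, at $w=0$, is the map $w\mapsto(\xi(T),\dot\xi(T))$, where

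$$\ddot\xi=-\nabla^2\bar\Phi(q)\xi-w\nabla D_i(q),\qquad\xi(0)=\dot\xi(0)=0.$$

Every Jacobi field satisfies

$$\dot\xi(T)\cdot J(T)-\xi(T)\cdot\dot J(T)=-\int_0^Tw\,\nabla D_i(q)\cdot J\,\mathrm dt.$$

If the derivative were not onto $X^2$, there would be a Jacobi field $J\not\equiv0$ for which the left side vanishes for all step functions $w$. Then $\nabla D_i(q)\cdot J\equiv0$, contradicting (7).

Choose step functions $w_1,\dots,w_{2K}$ whose images form a basis of $X^2$. Let $\mathcal E(z',\theta)$ be the endpoint for the initial state $z'$ and the control $w=\sum_k\theta_kw_k$. Near $(z,0)$ all trajectories stay in $\{|q|>\varrho\}$, so $\mathcal E$ is smooth there. The map $(z',\theta)\mapsto(z',\mathcal E(z',\theta))$ has an invertible derivative at $(z,0)$. Its image therefore contains a product $O\times O'$ of open neighbourhoods of $z$ and $\mathcal E(z,0)$. ∎

Conservation of volume provides the way back.

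**Lemma 7.** *Let $O_1$ and $O_2$ be open. If some point of $O_1$ reaches $O_2$, then some point of $O_2$ reaches $O_1$.*

*Proof.* Let $\Psi$ be a control map such that $\Psi(O_1)$ meets $O_2$. We use induction on its number of factors.

If $\Psi=\phi^u_t$, then $O_1\cap\Psi^{-1}(O_2)$ meets an invariant set of finite volume in a set of positive volume. Poincaré's recurrence theorem gives $z\in O_1\cap\Psi^{-1}(O_2)$ and $k\ge1$ with $\Psi^kz\in O_1$. Then $\Psi z\in O_2$ reaches $\Psi^kz$.

If $\Psi=\phi^u_t\circ\Psi'$, the first case gives a control map $\Xi$ such that the open set $\Xi(O_2)$ meets $\Psi'(O_1)$. By induction, some point of $\Xi(O_2)$ reaches $O_1$. ∎

**Theorem 8.** *For all $z,z'\in\mathcal M$, we have $z\to z'$.*

*Proof.* Apply Lemma 6 to $z$. Apply it also to $\iota z$, and reverse time. We obtain a neighbourhood $O$ of $z$ and non-empty open sets $O_+$ and $O_-$ with two properties. Every point of $O$ reaches every point of $O_+$, and every point of $O_-$ reaches every point of $O$.

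In particular, points of $O_-$ reach $O_+$. Lemma 7 gives $z_\pm\in O_\pm$ with $z_+\to z_-$. Hence $z_1\to z_+\to z_-\to z_2$ for all $z_1,z_2\in O$.

Mutual reachability is thus an equivalence relation on $\mathcal M$ with open classes. The set $\mathcal M$ is connected, since it contains the connected dense set $\{p\ne0\}\cup\{|q|>\varrho\}$. So there is only one class. ∎

## 3 Homogeneous-in-time

We now restore friction and randomness. The auxiliary results allow a time-dependent mass, so that we can reuse them in Section 4. Put

$$\nu_0=\frac{\mu}{16NL^2},\qquad r(m)=\frac{\mu}{8+32L(m+\nu)}.$$

**In Sections 3 and 4 we assume $\nu\le\nu_0$.** The mass *varies slowly* at times where $|\dot m|\le m\,r(m)$. This implies $|\dot m|\le1/32$.

The constants $m_*$ and $C$ depend only on the potentials, the constants in the assumptions, and the accuracy $\varepsilon$ where it appears. They do not depend on the mass, the learning rate or the initial state.

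### 3.1 Return and capture

Let $\mathcal B\subset\{\bar\Phi<b\}$ be the set where (4) fails. The following lemma is proved in Appendix B.

**Lemma 9.** *Write $M=m(t)+\nu$. There is an adapted càdlàg process $V$, bounded on bounded time intervals, with*

$$\max\Big\{\frac14\bar\Phi(q_t),\ \frac{LM}{1+4LM}E_t\Big\}\le V_t\le2E_t.\tag{9}$$

*Moreover, $V_t-\int_0^tA_s\,\mathrm ds$ is a martingale for a process $A$ that satisfies*

$$A_t\le r(m(t))\big(16b\,\mathbf 1\{q_t\in\mathcal B\}-V_t\big)\tag{10}$$

*at almost every time at which the mass varies slowly.*

In particular, $E_t\le5V_t$ when $m(t)\ge1/L$. Under Assumption 3, $q_t\in\mathcal B$ implies $V_t>a/4$.

**Lemma 10.** *Let Assumption 3 hold, and let the mass vary slowly on $[s,\infty)$. With probability at least $1-8\,\mathbb E[E_s]/a$,*

$$E_t=O\Big(\exp\Big(-\int_s^tr(m(u))\,\mathrm du\Big)\Big)\qquad(t\to\infty).$$

*Proof.* Let $\tau=\inf\{t\ge s:V_t>a/4\}$. By (10), the process $V_t\exp(\int_s^tr(m(u))\,\mathrm du)$, stopped at $\tau$, is a non-negative supermartingale. It is therefore almost surely bounded, and $\mathbb P(\tau<\infty)\le4\,\mathbb E[V_s]/a$. Now use (9) and $M\ge\nu$. ∎

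### 3.2 Transitions

A *plan* is a step function $j:[0,T_j]\to I$. Its *endpoint from $z$* is $\zeta(T_j)$, where $\dot\zeta=F_{j(s)}(\zeta)$ and $\zeta(0)=z$.

In the next two lemmas, $\mathcal K\subset X^2$ is compact, and $O\subset X^2$ is a non-empty open set that contains $Z\times\{0\}$. The constants may depend on both sets.

**Lemma 11.** *There are $\varepsilon_0>0$ and a finite Borel partition of $\mathcal K$, with one plan for each part, such that the following holds. For every $z\in\mathcal K$, the $\varepsilon_0$-ball around the endpoint from $z$ of its plan lies in $O$.*

*Proof.* By Theorem 8, every $z\in\mathcal K$ is sent into $O$ by a control map. For $z\in Z\times\{0\}$, take the identity. Lipschitz vector fields satisfy the product formula

$$\big(\phi^N_{u_Nt/n}\circ\dots\circ\phi^1_{u_1t/n}\big)^n\longrightarrow\phi^u_t\qquad(n\to\infty),$$

locally uniformly. Hence some plan has its endpoint from $z$ in $O$. The same plan works, with a positive margin, on a neighbourhood of $z$. Finitely many such neighbourhoods cover $\mathcal K$. ∎

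A randomly switched system follows any plan approximately with positive probability (Bakhtin and Hurth, 2012; Benaïm et al., 2015). We need a version that keeps track of the mass.

**Lemma 12.** *There are $m_1,T_0,C>0$ with the following property. Let $m=m(t)\ge m_1$, and let the mass vary slowly on $[t,t+T_0\sqrt m]$. Then this interval contains an $\mathcal F_t$-measurable time $\sigma$, with finitely many values, such that*

$$\mathbb P\big((q_\sigma,\sqrt m\,p_\sigma)\in O\mid\mathcal F_t\big)\ge e^{-C\sqrt m/\nu}\qquad\text{on }\{(q_t,\sqrt m\,p_t)\in\mathcal K\}.$$

*Proof.* Let $T_0$ and $n$ bound the durations and the numbers of pieces of the plans in Lemma 11. Put $\xi(s)=(Q,P)(s)=(q_{t+s\sqrt m},\sqrt m\,p_{t+s\sqrt m})$. Let $j$ be the plan for $\xi(0)$, and set $\sigma=t+T_j\sqrt m$. If $\xi(0)\notin\mathcal K$, set $\sigma=t$. We have

$$Q'=P,\qquad P'=-\frac{m}{m(t+s\sqrt m)}\Big(\nabla\Phi_{i(t+s\sqrt m)}(Q)+\frac P{\sqrt m}\Big).$$

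The ratio of the masses is $1+O(m^{-1/2})$ on $[0,T_0]$. By Grönwall's inequality, $\xi$ is bounded on $[0,T_0]$, uniformly in $\xi(0)\in\mathcal K$, in the index path and in all large $m$.

Let $\varepsilon_1\in(0,1]$ be shorter than every piece of every plan. Consider the event that the index is redrawn exactly once in the first $\varepsilon_1$ units of each piece of $j$, receives the planned value, and is not redrawn at any other $s\le T_j$. On this event,

$$\int_0^{T_j}|\xi'-F_{j(s)}(\xi)|\,\mathrm ds=O(m^{-1/2}+\varepsilon_1).$$

Fix $\varepsilon_1$ small and $m_1\ge\nu_0^2$ large. By Grönwall's inequality, $\xi(T_j)$ is then within $\varepsilon_0$ of the endpoint of the plan, so it lies in $O$.

In the time $s$, redrawing has rate $\Lambda=\sqrt m/\nu\ge1$. The conditional probability of the event is therefore at least $(\varepsilon_1/N)^ne^{-\Lambda T_0}\ge e^{-C\Lambda}$. ∎

### 3.3 Longtime behaviour

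We combine these estimates by means of Lemma 22 in Appendix C.

**Proposition 13.** *Let the mass vary slowly on $[t_0,t_1]$, with values in $[\bar m/2,\bar m]$. Put*

$$\Gamma=C\sqrt{\bar m}/\nu,\qquad\Theta=(1+\mathbb E[E_{t_0}])\exp\big(\Gamma-e^{-\Gamma}(t_1-t_0)\big).$$

*(i) For every $\varepsilon>0$ there are $m_*$ and $C$ such that, if $\bar m\ge m_*$,*

$$\mathbb P\Big(\min_{t_0\le t\le t_1}\bar\Phi(q_t)>\min\bar\Phi+\varepsilon\Big)\le\Theta.$$

*(ii) Under Assumption 3 there are $m_*$ and $C$ such that $\mathbb E[E_{t_1}]\le\Theta$ if $\bar m\ge m_*$.*

*Proof.* Put $\gamma=r(\bar m)$. Then $\gamma\le r(m(t))\le2\gamma$, and (10) gives

$$A_t\le\gamma\big(32b\,\mathbf 1\{q_t\in\mathcal B\}-V_t\big).\tag{11}$$

In each part we choose sets $\mathcal K$ and $O$ that do not depend on the mass or on $\nu$. We then take $m_*=2\max\{m_1,1/L\}$, with $m_1$ from Lemma 12, and apply Lemma 22 on $[t_0,t_1]$.

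For (ii), let $Y=4V/a$ and $B=128b/a$. Condition (a) of Lemma 22 follows from (11). Take $\mathcal K=\{H\le640b\}$ and $O=\{H<a/256\}$. If $Y_s\le4B$, then $E_s\le640b$. If $(q_\sigma,\sqrt{m(s)}\,p_\sigma)\in O$, then $E_\sigma\le a/128$, and so $Y_\sigma\le1/16$. Thus Lemma 12 gives condition (b).

For (i), let $\tau$ be the first time $t\ge t_0$ with $\bar\Phi(q_t)\le\min\bar\Phi+\varepsilon$. Put $Y_t=(2+V_t)\mathbf 1\{t<\tau\}$ and $B=2+32b$. Before $\tau$, the drift of $Y$ is at most $\gamma(B-Y)$, and at $\tau$ the process jumps down to zero. This gives (a). Lemma 12 gives (b), with $\mathcal K=\{H\le20B\}$ and $O=\{\bar\Phi<\min\bar\Phi+\varepsilon\}\times X$. Note that $\mathbb P(\tau>t_1)\le\mathbb E[Y_{t_1}]$.

In both parts, write $\Lambda=\sqrt{\bar m}/\nu\ge1$. The parameters of Lemma 22 satisfy $1/\delta=e^{O(\Lambda)}$, $T=O(\Lambda)$ and $1/\gamma=O(\Lambda^2)$. Its conclusion gives both claims once $C$ is large enough. ∎

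**Theorem 14.** *Let the mass $m$ be constant.*

*(i) For every $\varepsilon>0$ there is $m_*$ such that, if $m\ge m_*$, then $\liminf_{t\to\infty}\bar\Phi(q_t)\le\min\bar\Phi+\varepsilon$ almost surely.*

*(ii) Under Assumption 3 there are $m_*$ and $C$ such that, if $m\ge m_*$,*

$$\mathbb E[E_t]\le(1+E_0)\exp(\Gamma-e^{-\Gamma}t),\qquad\Gamma=C\sqrt m/\nu.$$

*Moreover, almost surely, $E_t=O(e^{-r(m)t})$ and $q_t$ converges to a point of $Z$.*

*Proof.* For (i), let $t_1\to\infty$ in Proposition 13(i), for each integer $t_0$.

The bound in (ii) is Proposition 13(ii). It shows that the probability in Lemma 10 tends to one as $s\to\infty$. Hence $E_t=O(e^{-r(m)t})$ almost surely. Then $|p_t|$ is integrable, so $q_t$ converges, and its limit lies in $Z$. ∎

## 4 Heterogeneous-in-time

A large constant mass has two drawbacks. The final rate $r(m)$ is only of order $1/m$, and the threshold $m_*$ is unknown. Losing momentum removes the first drawback, and gaining momentum removes the second.

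### 4.1 Losing momentum over time

**Theorem 15.** *Under Assumption 3 there are $m_*$ and $C$ with the following property. Let $m(t)$ decrease from $m_0\ge m_*$ to zero, with $|\dot m|\le\lambda m$ for some $0<\lambda\le r(m_0)$. Put $\Gamma=C\sqrt{m_0}/\nu$. With probability at least*

$$1-(1+E_0)\exp\big(\Gamma-e^{-\Gamma}/\lambda\big),$$

*the position $q_t$ converges to a point of $Z$ and $\bar\Phi(q_t)=O(e^{-\mu t/10})$.*

*Proof.* Since $r$ is decreasing, the mass varies slowly at all times. It stays in $[m_0/2,m_0]$ until $s=(\log2)/\lambda$. Apply Proposition 13(ii) on $[0,s]$ and Lemma 10 on $[s,\infty)$. After enlarging $C$, the event in Lemma 10 has at least the stated probability.

We have $r(m(t))\to\mu/(8+32L\nu)\ge\mu/9$. Hence $E_t=O(e^{-\mu t/10})$ on this event. Furthermore, $m(t)\ge m_0e^{-\lambda t}$ and $\lambda\le r(m_0)\le\mu/40$. So $|p_t|^2\le2E_t/m(t)$ decays exponentially, and $q_t$ converges. ∎

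The final rate is now of order $\mu$, as for the gradient flow. Proposition 21 shows that the exceptional probability cannot be removed.

### 4.2 Gaining momentum over time

**Theorem 16.** *Let $m(t)=\log(e+t)$. Then $\liminf_{t\to\infty}\bar\Phi(q_t)=\min\bar\Phi$ almost surely. Under Assumption 3, we also have $\mathbb E[E_t]\le\exp(-t^{1-o(1)})$, and $q_t$ converges almost surely to a point of $Z$.*

*Proof.* As $t\to\infty$, we have $\dot m\to0$ and $m\,r(m)\to\mu/(32L)$. So the mass eventually varies slowly. By (9) and (10), $\sup_t\mathbb E[E_t]<\infty$.

For large $t$, Proposition 13 applies on $[t/2,t]$ with $\bar m=m(t)$. Here $\Gamma=O(\sqrt{\log t})$, so $\Theta\le\exp(-t^{1-o(1)})$. Part (i), applied for every rational $\varepsilon>0$, gives the first claim. Part (ii) gives the bound on $\mathbb E[E_t]$.

Lemma 10 now shows that, almost surely, $E_t=O(e^{-\kappa t/\log t})$ for some $\kappa>0$. Hence $|p_t|$ is integrable, and $q_t$ converges to a point of $Z$. ∎

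## 5 Discretisation of the continuous-time system

Given $\beta$ and $\eta$, put

$$h=\frac\eta{1-\beta},\qquad M=\frac\eta{(1-\beta)^2},\qquad m=\beta M=M-h,\qquad p_n=\frac{q_n-q_{n-1}}h.$$

Then (1) becomes the semi-implicit scheme of Jin et al. (2025),

$$m(p_{n+1}-p_n)=-h\big(\nabla\Phi_{i_n}(q_n)+p_{n+1}\big),\qquad q_{n+1}=q_n+hp_{n+1}.\tag{12}$$

Condition (6) says that $h\le\mu/(10L^2)$ and $M\ge m_*$. For every sufficiently small $\eta$, it holds for an interval of values of $\beta$. A bound on $h$ is to be expected, since this quantity governs linear stability at small batch sizes (Andreyev et al., 2026). Let $E_n=\bar\Phi(q_n)+m|p_n|^2/2$.

**Theorem 17.** *Let $(q_n)$ follow (1), with arbitrary $q_{-1},q_0\in X$.*

*(i) For every $\varepsilon>0$ there is $m_*$ such that (6) implies $\liminf_n\bar\Phi(q_n)\le\min\bar\Phi+\varepsilon$ almost surely.*

*(ii) Under Assumption 3 there are $m_*$ and $C$ such that (6) implies*

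$$\mathbb E[E_n]\le(1+E_0)\exp(\Gamma-e^{-\Gamma}n),\qquad\Gamma=C/\sqrt\eta.$$

*Moreover, almost surely, $q_n$ converges to a point of $Z$ and*

$$\bar\Phi(q_n)=O\Big(\Big(1-\frac{\mu(1-\beta)}{20L}\Big)^n\Big).$$

*Proof.* Take $m_*\ge2/L$. Since $h\le1/(10L)$, we have $m\ge1/L\ge h$ and $M\le2m$.

*Step 1: drift.* With $g=\nabla\bar\Phi(q)$, define

$$U=(1+4LM)\bar\Phi+2LmM|p|^2,\qquad W=U+m\,p\cdot g,\qquad V=\frac W{1+4LM}.$$

By (5), $|m\,p\cdot g|\le Lm^2|p|^2+\bar\Phi/2\le U/2$. So $V$ satisfies (9).

Let primes denote values after one step, and let $\mathbb E$ average over the index $i$ of that step. Put $v=\nabla D_i(q)$. Smoothness and (12) give

$$\begin{aligned}\bar\Phi'-\bar\Phi&\le h\,g\cdot p'+\tfrac12Lh^2|p'|^2,\\ \tfrac m2\big(|p'|^2-|p|^2\big)&\le-h\,p'\cdot(p'+g+v),\\ m(p'\cdot g'-p\cdot g)&\le Lmh|p'|^2-h\,g\cdot(p'+g+v).\end{aligned}$$

Add these with weights $1+4LM$, $4LM$ and $1$. The terms in $g\cdot p'$ cancel. We have $\mathbb Ev=0$, $\mathbb E[p'\cdot v]=-(h/M)\,\mathbb E|v|^2$ and $\mathbb E|v|^2\le2L\bar\Phi$. Also, $Lm+\frac12Lh(1+4LM)\le2LM$. Therefore

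$$\mathbb EW'-W\le-h\big(|g|^2+2LM\,\mathbb E|p'|^2-8L^2h\bar\Phi\big).$$

From $mp=M\,\mathbb Ep'+hg$ we get $|p|^2\le8\,\mathbb E|p'|^2+2(h/m)^2|g|^2$. With (5), this yields

$$\tfrac14LM|p|^2\le2LM\,\mathbb E|p'|^2+2L^2h\bar\Phi.$$

Now use $10L^2h\le\mu$ and $|g|^2\ge2\mu\bar\Phi-2\mu b\,\mathbf 1_{\mathcal B}$. We obtain

$$\mathbb EW'-W\le-h\big(\mu\bar\Phi+\tfrac14LM|p|^2\big)+2\mu bh\,\mathbf 1_{\mathcal B}.$$

Put $\vartheta=\mu h/(4+16LM)$, so that $\vartheta\ge\mu(1-\beta)/(20L)$. The first term on the right is at most $-2\vartheta U\le-\vartheta W$. Hence

$$\mathbb EV'\le(1-\vartheta)V+8b\vartheta\,\mathbf 1_{\mathcal B}.\tag{13}$$

*Step 2: transitions.* Put $P_n=\sqrt M\,p_n$. Then $E_n\le H(q_n,P_n)\le2E_n$, and

$$P_{n+1}=P_n-\sqrt\eta\,\big(\nabla\Phi_{i_n}(q_n)+P_n/\sqrt M\big),\qquad q_{n+1}=q_n+\sqrt\eta\,P_{n+1}.$$

Here $\sqrt\eta=h/\sqrt M=O(M^{-1/2})$.

Let $\mathcal K$ and $O$ be as in Lemma 11, and let $j$ be the plan for $(q_n,P_n)\in\mathcal K$. With conditional probability at least $\delta=N^{-T_0/\sqrt\eta}$, we have $i_{n+k}=j(k\sqrt\eta)$ for all $0\le k<\lfloor T_j/\sqrt\eta\rfloor$.

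On this event, the recursion approximates the trajectory of the plan with step $\sqrt\eta$. The local error is $O(\sqrt\eta\,M^{-1/2})$, except at a bounded number of switching steps, where it is $O(\sqrt\eta)$. By the discrete Grönwall inequality, the error at the end is $O(M^{-1/2})$, uniformly on $\mathcal K$. So the final state lies in $O$ if $m_*$ is large.

*Step 3: conclusion.* Define $\gamma$ by $e^{-\gamma}=1-\vartheta$. Choose $Y$, $B$ and $O$ as in the proof of Proposition 13, and double the level that defines $\mathcal K$. Then (13) gives condition (a) of Lemma 22, and Step 2 gives condition (b).

For large $m_*$ we have $\Lambda=\eta^{-1/2}\ge1$. As before, $1/\delta=e^{O(\Lambda)}$ and $T=O(\Lambda)$, and (6) gives $1/\gamma\le1/\vartheta\le2\Lambda^2/L$. Lemma 22, applied from each starting time, gives (i). It also gives the bound on $\mathbb E[E_n]$.

Finally, start the process $(1-\vartheta)^{-(n-s)}V_n$ at time $s$, and stop it when $V_n>a/4$. By (13), it is a non-negative supermartingale. The probability that it is ever stopped is at most $4\,\mathbb E[V_s]/a$, which tends to zero. Hence $E_n=O((1-\vartheta)^n)$ almost surely, and the increments $hp_n$ are summable. ∎

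**Remark 18 (Mini-batches).** The results cover uniformly drawn batches of any fixed size smaller than $N$. Indeed, the batch averages form a new family of losses with the same mean. Comparing batches that differ in one element shows that their gradients all agree only if the $\nabla\ell_i$ all agree.

## 6 Examples

### 6.1 Neural networks

Consider a model with an affine output layer,

$$f(\theta,x)=w\cdot\varphi(\theta',x)+w_0,\qquad\theta=(\theta',w,w_0)\in X.$$

We assume only that the feature map $\varphi$ is smooth in $\theta'$. This includes fully connected, convolutional, residual and attention networks built from smooth components.

To obtain globally Lipschitz gradients, we clip very large weights. Let $\pi_0:\mathbb R\to\mathbb R$ be smooth and equal to the identity on $[-\varrho-1,\varrho+1]$. Suppose that $\pi_0'>0$ and that $\pi_0,\pi_0',\pi_0''$ are bounded. Let $\pi$ apply $\pi_0$ to each coordinate. For data $(x_i,y_i)_{i\in I}$, put

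$$e_i(\theta)=f(\theta,x_i)-y_i,\qquad\ell_i(q)=\tfrac12e_i(\pi(q))^2.$$

On the ball $\{|q|\le\varrho\}$, the potential $\Phi_i$ is exactly the usual squared loss.

**Corollary 19.** *Fix the model, the inputs and $\varrho$.*

*(i) If the labels are not all equal, then Assumptions 1 and 2 hold for every admissible $c$.*

*(ii) There is a null set of label vectors outside which the following holds. If some $\theta$ with $|\theta|\le\varrho$ fits the data exactly, then Assumptions 1–3 hold for every admissible $c$. Consequently, for almost every admissible $c$ there is $m_*$ such that, under (6) and from every initialisation, SGD with momentum converges almost surely to parameters that fit the data exactly.*

*Proof.* (i) The $\ell_i$ and their first two derivatives are bounded. Hence the gradients are Lipschitz, and $|\nabla\bar\Phi|^2/\bar\Phi\to2$ as $|q|\to\infty$. This gives Assumption 1.

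Suppose that the $\nabla\ell_i(q)$ agree. The Jacobian of $\pi$ is invertible, so the vectors $e_i\nabla e_i$ agree at $\pi(q)$. Their $w_0$-components show that the $e_i$ have a common value $e$. If $e\ne0$, their $w$-components show that all feature vectors agree. Then all outputs agree, and so do all labels, which is excluded. Thus $\bar\ell(q)=0$.

At a zero of $\bar\ell$, its second derivative in the bias coordinate is $(\pi_0')^2>0$. This gives Assumption 2.

(ii) We use Sard's theorem, as in Cooper (2021). Almost every $y$ is non-constant, is a regular value of $\theta\mapsto(f(\theta,x_i))_{i\in I}$, and is a regular value of the restriction of this map to the sphere $\{|\theta|=\varrho\}$. Fix such a $y$.

Put $e_0(q)=(|q|-\varrho)\sqrt{1+G_c(q)}$. Near the closed ball,

$$\bar\Phi=\frac1{2N}\sum_{i\in I}e_i^2+\frac12(e_0)_+^2,\qquad\nabla\bar\Phi=\frac1N\sum_{i\in I}e_i\nabla e_i+(e_0)_+\nabla e_0.$$

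At each point of $Z$, the vectors $\nabla e_1,\dots,\nabla e_N$ are linearly independent. At points of $Z$ on the sphere, they remain so when the normal vector $\nabla e_0$ is added. Hence (4) holds near each point of $Z$ with some positive constant. Since $Z$ is compact and $\bar\Phi$ is coercive, Assumption 3 follows after decreasing $\mu$. Now apply Lemma 4 and Theorem 17. ∎

The labels in (ii) form a set of positive measure as soon as the Jacobian of the $N$ outputs has rank $N$ at one point of the ball. No further overparameterisation is used.

**Remark 20.** The exceptional null set of coefficients $c$ cannot be dropped. Take one hidden layer with activation $\tanh$, and take $c=0$. An iteration started at rest with $\theta'=0$ and $w=0$ keeps these values, so the network remains constant. Such invariant sets can even attract SGD (Chen et al., 2023). With a regular penalty, the particle can leave them once it is outside the ball.

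### 6.2 Traps for light particles

We now show that the momentum in our theorems is needed.

**Proposition 21.** *Let $K=1$, let the $\Phi_i'$ be $L$-Lipschitz, and suppose that $\Phi_i'(x)\ge0$ for some $x$ and all $i$.*

*(i) If $1-\beta\ge2\sqrt{L\eta}$ and $q_{-1}=q_0\le x$, then the iterates of (1) satisfy $q_n\le x$ for all $n$ and all index sequences.*

*(ii) Let the mass be non-increasing, with $m(t_0)\le1/(4L)$ for some $t_0\ge0$. Start (3) at rest at a critical point $q_0<x$ of $\bar\Phi$. Then, with positive probability, $q_t<x$ for all $t$. If $t_0=0$, this probability is one.*

*Proof.* Note that $\Phi_i'(q)\ge-L(x-q)$ for $q\le x$.

(i) We have $1-\sqrt\beta\ge(1-\beta)/2\ge\sqrt{L\eta}$, and so $1+\beta-L\eta\ge2\sqrt\beta$. Put $d_n=x-q_n$. If $d_n\ge0$, then $d_{n+1}\ge2\sqrt\beta\,d_n-\beta d_{n-1}$. Equivalently,

$$d_{n+1}-\sqrt\beta\,d_n\ge\sqrt\beta\,\big(d_n-\sqrt\beta\,d_{n-1}\big).$$

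By induction, $d_{n+1}\ge\sqrt\beta\,d_n\ge0$.

(ii) Put $d=x-q$, $\tilde d=x-q-2mp$ and $k=(1-2\dot m)/(2m)$. For $t\ge t_0$ we have $k\ge2L$. As long as $d$ and $\tilde d$ are positive,

$$\frac{\mathrm d}{\mathrm dt}d=\frac{\tilde d-d}{2m}\ge-\frac d{2m},\qquad\frac{\mathrm d}{\mathrm dt}\tilde d=k(d-\tilde d)+2\Phi'_{i(t)}(q)\ge-k\tilde d.$$

So if both are positive at $t_0$, they remain positive. This settles the case $t_0=0$.

If $t_0>0$, then with positive probability the index cycles through $I$ on $[0,t_0]$ at intervals that are as short and as nearly equal as we like. Since $\bar\Phi'(q_0)=0$, this makes

$$\sup_{t\le t_0}\Big|\int_0^t\frac{\Phi'_{i(s)}(q_0)}{m(s)}\,\mathrm ds\Big|$$

arbitrarily small. By Grönwall's inequality, $(q_t,p_t)$ then stays close enough to $(q_0,0)$ for $d$ and $\tilde d$ to be positive on $[0,t_0]$. ∎

Return to the losses (2), with $\varrho\ge2\pi$. Their derivatives agree only at $0$, which is a non-degenerate minimiser and the only zero of $\bar\ell$. Moreover, $\bar\Phi'(q)\sim21q/20$ at infinity. So Assumptions 1–3 hold, while Proposition 21 applies with $x=-3\pi/2$.

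On this problem, with a regular $c$, SGD with momentum converges globally under (6), but it can be trapped forever if $1-\beta\ge2\sqrt{L\eta}$. In particular, every fixed $\beta<1$ fails for all small $\eta$. Likewise, every mass that decreases to zero fails with positive probability when the particle starts at the local minimiser.

## 7 Conclusions

We have shown that subsampling and momentum together can make an optimiser globally convergent on problems where neither does so alone. Subsampling can raise the energy of a frictionless particle wherever the gradients disagree. Conservation of volume and a generic penalty turn this into controllability, and weak friction then captures the particle where the noise vanishes. The momentum required is $1-\beta=O(\sqrt\eta)$, which is exactly the regime in which the particle of Jin et al. (2025) keeps a positive mass as $\eta\to0$.

Several questions remain. We have no explicit bound on $m_*$, and we do not know which structured problems have short waiting times. Our arguments use smoothness and independently drawn batches, so they do not cover ReLU networks or sampling in epochs. Without interpolation, we control the best iterate but not the last one.

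## Appendix A. Almost every penalty is regular

The argument is a count of dimensions, of the kind used for generic observability by Gauthier and Kupka (1996). Here only the potential may be perturbed.

*Proof of Lemma 4.* The family $\mathcal X$ is countable and does not depend on $c$, so we may fix $\chi$. Let $d$ be the number of coefficients, and put

$$\Omega=\{(q,p,x,y)\in X^4:\ |q|>\varrho,\ p\ne0,\ x\ne0,\ \nabla\chi(q)\ne0\}.$$

For a point of $\Omega$ and $c\in\mathbb R^d$, consider the exterior arc and the Jacobi field with initial data $(q,\dot q,J,\dot J)=(q,p,x,y)$. Let $S_k$ be the $k$-th derivative of $\nabla\chi(q(t))\cdot J(t)$ at $t=0$.

If (7) fails for $c$, then all $S_k$ vanish at some point of $\Omega$. We show that

$$S=(S_2,\dots,S_{4K+2}):\Omega\times\mathbb R^d\to\mathbb R^{4K+1}$$

is a submersion. Its zero set is then empty or a manifold of dimension $4K+d-(4K+1)=d-1$. The projection of this set to $\mathbb R^d$ is null, which proves the lemma.

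Differentiating the two differential equations shows, by induction, that $q^{(k)}(0)$ involves derivatives of $\bar\Phi$ of order at most $k-1$. For $k\ge2$, the vector $J^{(k)}(0)$ equals $-\nabla^k\bar\Phi(q)[\,\cdot\,,x,p,\dots,p]$ plus terms of that same kind. By Leibniz's rule,

$$S_k=-\nabla^k\bar\Phi(q)[\nabla\chi(q),x,p,\dots,p]+\tilde S_k,$$

where $\tilde S_k$ involves only derivatives of $\bar\Phi$ at $q$ of order less than $k$.

Fix a point of $\Omega$. A non-zero polynomial of degree at most $K-1$ has at most $K-1$ roots. So each of $\nabla\chi(q)$, $x$ and $p$ is orthogonal to at most $K-1$ of the vectors $\omega_j$. As there are $3K-2$ such vectors, one of them, say $\omega$, is orthogonal to none of the three.

For $2\le k\le4K+2$, a suitable variation of $c$ changes $\bar\Phi$ near $q$ by the function

$$q'\mapsto\varpi(q')\,\big(\omega\cdot(q'-q)\big)^k,\qquad\varpi(q')=\tfrac12(|q'|-\varrho)^2e^{-|q'|^2}.$$

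This variation leaves $S_l$ unchanged for $l<k$. It changes $S_k$ at the rate

$$-k!\,\varpi(q)\,(\omega\cdot\nabla\chi(q))\,(\omega\cdot x)\,(\omega\cdot p)^{k-2}\ne0.$$

These variations give a triangular matrix of derivatives with non-zero diagonal. Hence $S$ is a submersion. ∎

## Appendix B. A Lyapunov function for all masses

We use the energy with a cross term, as in Polyak and Shcherbakov (2017) and Gess and Kassing (2023). We add a corrector for the index, in the manner of Kushner (1984). The weights are chosen so that the bound on $\nu$ does not depend on the mass.

*Proof of Lemma 9.* Write $g=\nabla\bar\Phi(q)$, $v=\nabla D_i(q)$ and $M=m+\nu$. Define

$$U=(1+4LM)\bar\Phi+2LmM|p|^2,\qquad W=U+m\,p\cdot g-\nu\,v\cdot(g+4Lmp),\qquad V=\frac W{1+4LM}.$$

By (5), each of $|g|^2$, $|v|^2$ and $|g+v|^2$ is at most $\sum_j|\nabla\Phi_j|^2\le2NL\bar\Phi$. Since $NL\nu\le1/16$,

$$|m\,p\cdot g|\le Lm^2|p|^2+\tfrac12\bar\Phi,\qquad|\nu\,v\cdot g|\le\tfrac18\bar\Phi,\qquad|4L\nu m\,v\cdot p|\le\tfrac12Lm^2|p|^2+\tfrac1{16}\bar\Phi.\tag{14}$$

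The three bounds add up to at most $\frac34U$. Hence $U/4\le W\le2U$, which gives (9).

On bounded time intervals, $(q_t,p_t)$ is bounded by a deterministic constant. For a fixed index, $g$ and $v$ are locally Lipschitz along the path, with $|\dot g|\le L|p|$ and $|\dot v|\le2L|p|$ almost everywhere. By Dynkin's formula, the drift of $W$ is the sum of its time derivative at fixed index and a jump term. Since the $D_i$ average to zero, the jump term is $v\cdot(g+4Lmp)$.

First hold $m$ fixed, and use $m\dot p=-(g+v+p)$. The coefficient of $g\cdot p$ in the drift is $(1+4LM)-4LM-1=0$. The coefficient of $v\cdot p$ is $-4LM+4L\nu+4Lm=0$. What remains is

$$-|g|^2-4LM|p|^2+m\,p\cdot\dot g-\nu\,\dot v\cdot(g+4Lmp)-\nu\,v\cdot\dot g+4L\nu\,v\cdot(g+v).$$

We bound the terms without a sign as follows.

- Both $|m\,p\cdot\dot g|$ and $|4L\nu m\,\dot v\cdot p|$ are at most $Lm|p|^2$.
- Both $|\nu\,\dot v\cdot g|$ and $|\nu\,v\cdot\dot g|$ are at most $L\nu(|p|^2+2NL\bar\Phi)$.
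- The last term is at most $8NL^2\nu\bar\Phi$.

Put $r=r(m)$. Since $12NL^2\nu\le\mu$ and $8rm\le1$, the drift at fixed mass is at most

$$-|g|^2+\mu\bar\Phi-2LM|p|^2\le-\mu\bar\Phi-2LM|p|^2+2\mu b\,\mathbf 1_{\mathcal B}\le-8rU+2\mu b\,\mathbf 1_{\mathcal B}.$$

Next, $0\le m\,\partial_mU\le2U$, so (14) gives $|m\,\partial_mW|\le3U$. A slowly varying mass therefore adds at most $3rU$. The drift of $W$ is thus at most

$$-5rU+2\mu b\,\mathbf 1_{\mathcal B}\le-2rW+2\mu b\,\mathbf 1_{\mathcal B}.$$

Finally, differentiating the factor $1/(1+4LM)$ contributes at most $rV$ to the drift of $V$. Since $2\mu b/(1+4LM)=16br$, this gives (10). ∎

## Appendix C. From transitions to exponential decay

The following lemma combines a drift condition with a lower bound on transitions, in the spirit of Harris' theorem (see Hairer and Mattingly, 2011).

**Lemma 22.** *Let $\mathbb T=[0,t^*]$ or $\mathbb T=\{0,\dots,t^*\}$. Let $(Y_t)_{t\in\mathbb T}$ be non-negative, integrable, adapted and càdlàg. In the discrete case, put $Y_u=Y_{\lfloor u\rfloor}$. Let $\gamma>0$, $B\ge1$, $\delta\in(0,1]$ and $T\in\mathbb N$. Assume the following.*

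*(a) The process $e^{\gamma t}Y_t-B\int_0^t\gamma e^{\gamma u}\mathbf 1\{Y_u>1\}\,\mathrm du$, $t\in\mathbb T$, is a supermartingale.*

*(b) Whenever $s,s+T\in\mathbb T$, there is an $\mathcal F_s$-measurable time $\sigma\in[s,s+T]\cap\mathbb T$, with finitely many values, such that $\mathbb P(Y_\sigma\le\frac1{16}\mid\mathcal F_s)\ge\delta$ on $\{Y_s\le4B\}$.*

*Then, with $S=T+\lceil17/(\gamma\delta)\rceil$,*

$$\mathbb E[Y_{t^*}]\le\frac{20B^2}\delta\,(1+\mathbb E[Y_0])\exp\Big(-\frac{\delta t^*}{8S}\Big).$$

*Proof.* Write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on $\mathcal F_s$. Fix $s\le t$, and let $\tau=\inf\{u\ge s:Y_u>1\}$. Stopping (a) at $\tau$ gives

$$\mathbb P_s(\tau\le t)\le Y_s,\qquad\mathbb E_s[Y_t\mathbf 1\{\tau>t\}]\le e^{-\gamma(t-s)}Y_s.\tag{15}$$

The integrand in (a) vanishes on $[s,t]$ unless $\tau\le t$. Hence

$$\mathbb E_s[Y_t]\le e^{-\gamma(t-s)}Y_s+B\min\{1,Y_s\}.\tag{16}$$

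Put $\kappa=\delta/12$ and $f(y)=\min\{y,1\}^\kappa$. Suppose that $t-s\ge S-T$ and $Y_s\le1/16$. Then (15) and Jensen's inequality give

$$\mathbb E_s[f(Y_t)]\le Y_s+e^{-\gamma\kappa(t-s)}Y_s^\kappa\le\tfrac12f(Y_s).\tag{17}$$

Put $\epsilon=\delta/(8B)$ and $\psi(y)=f(y)+\epsilon y$. We claim that, for $t=s+S$ and $y=Y_s$,

$$\mathbb E_s[\psi(Y_t)]\le(1-\delta/8)\,\psi(y).\tag{18}$$

By (16), $\mathbb E_s[\epsilon Y_t]\le\epsilon y/4+(\delta/8)\min\{1,y\}$. There are three cases.

- Let $y\le1/16$. Then (17) and $y\le f(y)$ give $\mathbb E_s[\psi(Y_t)]\le\frac58\psi(y)$.
- Let $1/16<y\le4B$. By (b) and by (17) at time $\sigma$, we have $\mathbb E_s[f(Y_t)]\le1-\delta/2$. Hence $\mathbb E_s[\psi(Y_t)]\le1-3\delta/8+\epsilon y/4$. This gives (18), because $f(y)\ge16^{-\kappa}\ge1-\delta/4$.
- Let $y>4B$. Then $\epsilon y>\delta/2$, so $\mathbb E_s[\psi(Y_t)]\le1+\epsilon y/2\le(1-\delta/8)(1+\epsilon y)$.

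Let $k=\lfloor t^*/S\rfloor$. By (16) and (18),

$$\mathbb E[Y_{t^*}]\le2B\,\mathbb E[Y_{kS}]\le2B\epsilon^{-1}e^{-k\delta/8}(1+\mathbb E[Y_0]).$$

The claim follows from $k\ge t^*/S-1$ and $16e^{1/8}\le20$. ∎
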